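# Exponential time–space tradeoffs for Answer Set Programming with black-box external sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground instantiation of an answer set program is often far larger than any of its answer sets. Lazy grounding and model streaming avoid storing it, and pay by repeating work. We ask how much repetition is necessary for HEX-programs whose external sources are black boxes that may invent values. In the worst case it is exponential. For some $\delta>0$, all large $k$ and every memory bound $S$ between $k$ and $2^{\delta k}$, we construct a program with $k$ binary choices whose grounding has size $S^{O(1)}$ and is solved by unit propagation. Exhaustive search solves it in memory $k^{O(1)}$. Yet every randomized algorithm with $S$ bits of memory needs $2^{\Omega(k)}$ source calls to decide its consistency. The bound needs no complexity assumption and no restriction on how memory is used. A second family shows that, for groundings of size $W$, even memory $W^{1-\varepsilon}$ can force superpolynomially many calls. Finally, for rooted evaluation graphs with at most two immediate predecessors per unit, we give a streaming order whose worst-case exponent is optimal up to an additive constant.

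## 1 Introduction

Many applications of Answer Set Programming (ASP) rely on data or computations outside the program. HEX-programs (Eiter et al. 2005) access them through external atoms. For instance, the rule

$$\mathit{booking}(Z)\leftarrow \mathit{flight}(X),\ \mathit{hotel}(Y),\ \&\mathit{combine}[X,Y](Z)$$

passes two offer identifiers to a service, which returns a booking identifier if the offers are compatible. The reasoner cannot inspect the service, and the identifier need not occur in the program. If the reasoner forgets an identifier, it must obtain it again, possibly after recovering others.

Such programs are evaluated in two main ways. One can ground the program and then solve it (Eiter et al. 2016b). Each source call is then needed only once, but the ground program may not fit into memory. This is the *grounding bottleneck*. Alternatively, one can instantiate rules only for the current model candidate. Lazy grounding does so (Eiter et al. 2017), as does the *model streaming* of Eiter et al. (2016a), which keeps one interpretation for each part of a decomposed program. As those authors observe, the saving in space is paid for by re-evaluation.

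One would like to have both benefits. An ideal evaluator would use memory polynomial in the size of a model candidate, and would not be much slower than grounding and solving. Caching, nogood learning and decomposition heuristics can be seen as steps towards it. We prove that, for black-box sources with value invention, no such evaluator exists. Our contributions are as follows.

- We prove an exponential tradeoff (Theorem 1). For every constant $a$, there are strongly safe programs with $k$ binary choices and $O(k^4)$ rules that are grounded and solved in polynomial time, without search. Streaming solves them with $O(k^5)$ bits. But every randomized algorithm with $k^a$ bits needs $2^{\Omega(k)}$ source calls. Up to the constant in the exponent, it can do no better than try all choices. The result extends to memory $2^{\delta k}$, with a grounding of size polynomial in the memory bound.

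- In Theorem 1, the memory is a small power of the size $W$ of the grounding. For a second family and any fixed $\varepsilon\in(0,1)$, we show that $W^{1-\varepsilon}$ bits still force $W^{\Omega(\log W)}$ calls, although $W^{\varepsilon}$ bits suffice for streaming (Theorem 2 and Corollary 1).

- We compare streaming with modular evaluation that stores all intermediate models. Consider a rooted evaluation graph with $n$ units, each having at most two immediate predecessors and at most $M$ intermediate models. In a suitable order, streaming takes at most $2nM^{1+\log n}$ unit evaluations (Theorem 3). By Theorem 2, this exponent is optimal up to an additive constant.

Exponential tradeoffs are known for computations whose own trace exceeds the memory. The difficulty in Theorem 1 is that every single candidate is checked in small memory, and that all candidates together cause only polynomially many distinct calls. Graph reachability has these two properties, but its tradeoff is only quasi-polynomial (Edmonds et al. 1999).

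Section 2 fixes the language and the computation model. Section 3 introduces source networks, from which all our programs are built. Section 4 presents the exponential tradeoff, and Section 5 the other two results. We discuss related work in Section 6 and conclude in Section 7. Proofs are in Appendix A. Logarithms are to base 2.

## 2 Language and Computation Model

### 2.1 HEX Syntax and Semantics

We need only a small fragment of HEX. Rules have at most one head atom, and may use default negation on ordinary atoms. An *external atom* has the form $\&f[X](Y)$ or $\&f[X_1,X_2](Y)$. Its *source* is a partial function on constants, and the atom is true if this function maps the input to $Y$. Its truth value thus does not depend on the interpretation. The answer sets are the stable models of the ground program obtained by evaluating all external atoms. A program is *consistent* if it has an answer set.

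In our programs no external atom lies on a dependency cycle. They are therefore strongly safe, and hence liberally domain-expansion safe (Eiter et al. 2016b).

### 2.2 Grounding and Model Streaming

The *relevant grounding* of a program is the least set $G$ of ground rule instances with the following property: an instance is in $G$ whenever its external atoms are true and its positive ordinary body atoms are heads of rules in $G$. We drop the external atoms from $G$. By *unit propagation* we mean propagation on the Clark completion of $G$.

An *evaluation graph* (Eiter et al. 2016a) is an acyclic graph of subprograms, called *units*. A unit receives the outputs of its predecessors as facts. Its possible outputs are its answer sets without these facts. The *cone* of a unit consists of the unit and all units on which it transitively depends. A predecessor is *immediate* if it is not in the cone of another predecessor. The graph is *rooted* if one cone contains all units.

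Let $C$ be a set of units that is closed under predecessors. A *selection* on $C$ picks an output of each unit in $C$, for the input picked at its predecessors. The algorithm BuildAnswerSets of Eiter et al. (2016a) stores, at each unit, one *output interpretation* for every selection on its cone. They show that the answer sets of the program are the unions of the selections on all units.

By *model streaming* we mean the enumeration of selections by backtracking, in an order that lists predecessors first. It stores one output per unit. A *unit evaluation* is a request for the next output of a unit on its current input.

### 2.3 Memory-Bounded Algorithms

The program is known to the algorithm, and the sources are its input. A *call* specifies a source and its arguments. It returns the function value, or reports that there is none.

**Definition 1 (Algorithm).** A deterministic algorithm with $S$ *bits* and $T$ *calls* has at most $2^S$ states, one of them initial. A *configuration* is a state together with the number, less than $T$, of calls made so far. The configuration determines the next call. The configuration and the answer determine the next state. After $T$ calls, the state determines the verdict.

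A randomized algorithm is a probability distribution over such algorithms. It *decides consistency* for a class of sources if, for each member of the class, its verdict is correct with probability at least $2/3$.

Computation between calls is free, and the algorithm may be tailored to the program. The definition thus covers every combination of decomposition, lazy grounding, caching and learning whose total storage is at most $S$ bits.

## 3 Source Networks

### 3.1 Networks and their Programs

**Definition 2 (Network).** A *network* is a finite acyclic graph with $k$ *guess nodes* and some *gates*. Each gate has one or two input nodes, and some gates are *output gates*. Every node has a finite set of values, which is $\{0,1\}$ for guess nodes. A *behavior* $\varphi$ assigns to each gate $g$ a partial function $\varphi_g$ from the values of its inputs to its own values.

An *item* is a pair $(g,z)$ of a gate and one of its values. A guess $w\in\{0,1\}^k$ is *accepted* if evaluating the network on $w$ gives a value to every gate. An item $(g,z)$ is *reachable* if some accepted guess gives $g$ the value $z$.

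The *program of a network* consists of the following rules. Here $j$ ranges over guess nodes, $g$ over gates with inputs $g_1,g_2$, and $o$ over output gates. Gates with one input are treated analogously.

$$
\begin{aligned}
&\mathit{val}_j(0)\leftarrow \mathit{not}\ \mathit{val}_j(1).\qquad \mathit{val}_j(1)\leftarrow \mathit{not}\ \mathit{val}_j(0). &&(1)\\
&\mathit{val}_g(Y)\leftarrow \mathit{val}_{g_1}(X_1),\ \mathit{val}_{g_2}(X_2),\ \&f_g[X_1,X_2](Y). &&(2)\\
&\mathit{def}_g\leftarrow \mathit{val}_g(X).\qquad \leftarrow \mathit{not}\ \mathit{def}_g. &&(3)\\
&\mathit{found}(Y)\leftarrow \mathit{val}_o(X),\ \&\mathit{mark}_o[X](Y).\qquad \mathit{ok}\leftarrow \mathit{found}(Y).\qquad \leftarrow \mathit{not}\ \mathit{ok}. &&(4)\\
&\leftarrow \mathit{found}(Y),\ \&\mathit{bit}_j[Y](B),\ \mathit{not}\ \mathit{val}_j(B). &&(5)
\end{aligned}
$$

It has an evaluation graph with one unit per node, and one further unit for (4) and (5).

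### 3.2 Sealed Sources

The sources compute the gate functions, but attach an identifier to each value.

**Definition 3 (Sealed sources).** Fix a behavior $\varphi$, and a *key* $\kappa(g,z)\in\{0,1\}^{k+8}$ for every item. The *name* of $(g,z)$ is the constant $\langle g,z,\kappa(g,z)\rangle$. The values of guess nodes are their own names.

- Given names of values $z_1,z_2$ of the inputs of $g$, the source $\&f_g$ returns the name of $(g,\varphi_g(z_1,z_2))$, if this is defined. In all other cases it returns nothing.
- The source $\&\mathit{bit}_j$ returns the $j$th bit of a string in $\{0,1\}^k$.
- In the *unmarked* case, the sources $\&\mathit{mark}_o$ never return anything. In the *marked* case there is one exception. For one reachable output item $(o,z)$, the source $\&\mathit{mark}_o$ maps its name to an accepted guess that gives $o$ the value $z$.

**Proposition 1.** *Consider a network with $n$ nodes, $k$ guess nodes and at most $\nu$ values per node. Its program has $O(n)$ rules, and the following hold for all sealed sources.*

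*(a) There is no answer set in the unmarked case, and exactly one in the marked case.*

*(b) The relevant grounding has $O(n\nu^2)$ rules and is computable in time polynomial in $n$ and $\nu$. Unit propagation yields either a conflict or the answer set.*

*(c) Model streaming uses $O(n(k+\log n\nu))$ bits and $O(n2^k)$ calls.*

**Example 1.** Let a chain of gates compute the parities of the prefixes of the guess. Each gate has two values, so the relevant grounding has $O(k)$ rules. Streaming examines $2^k$ guesses. The grounder is faster because it merges guesses that lead to the same name.

### 3.3 Segments of a Computation

A *segment* is a sequence of consecutive calls in a run. It *sees* an item if the name of the item occurs in it as an argument or an answer. It *inherits* the item if the name occurs as an argument before any call of the segment has returned it.

Random keys can be neither guessed nor compressed. The next lemma expresses this. It is a form of the ex post facto argument of Dwork et al. (2005) and Dziembowski et al. (2011).

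**Lemma 1 (Inheritance).** *Fix a behavior and a deterministic algorithm with $S\ge k\ge2$ bits and at most $2^k$ calls. Choose the keys independently and uniformly. With probability at least $0.99$, the run on the unmarked sources inherits no item, and each of its segments inherits fewer than $S$ items.*

To decide consistency, an algorithm must see a good fraction of the reachable output items.

**Lemma 2 (Marking).** *Let $h>0$. Draw $\varphi$ from a distribution on a set $\Phi$ of behaviors, and draw independent uniform keys. Assume the following.*

*(i) With probability at least $1/2$, at least $100h$ output items are reachable.*

*(ii) For every deterministic algorithm with $S$ bits and $T$ calls, with probability at least $0.95$ the run on the unmarked sources sees at most $h$ output items.*

*Then no randomized algorithm with $S$ bits and $T$ calls decides consistency for the sealed sources with behaviors in $\Phi$.*

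**Example 2 (ctd.).** The parity chain is easy in small memory, since one can carry both names from gate to gate. A hard network needs more names than fit into memory. Moreover, a few names at one stage must not lead cheaply to many names at later stages.

## 4 The Exponential Tradeoff

Our main result is the following.

**Theorem 1 (Exponential Tradeoff).** *There are constants $c,\delta>0$ with the following property. For all sufficiently large $k$ and all integers $S$ with $k\le S\le 2^{\delta k}$, there is a strongly safe HEX-program with $k$ binary choices and $O(k^4)$ rules, together with a class of sources, such that:*

*(a) For all sources in the class, the relevant grounding has at most $S^c$ rules and is computable in time $S^c$. Unit propagation decides consistency, and yields the answer set if there is one.*

*(b) Model streaming decides consistency with $O(k^5)$ bits and $2^kk^{O(1)}$ calls.*

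*(c) Every randomized algorithm with $S$ bits that decides consistency for the class makes more than $2^{\delta k}$ calls.*

Taking $S=k^a$ gives the statement in the introduction.

In the network for Theorem 1, a guess encodes a word of a code. The word passes through $\Theta(k)$ phases, each of which forbids a few random letters. An algorithm cannot tell which words survive without trying them, so it loses a constant fraction of its material in each phase. It could try to avoid the loss by combining letters of different words. We prevent this by a consistency test with small tables.

We use the following parameters, without attempting to optimize them. Let $h$ be the least power of two with $h\ge S^2$, and put

$$\Delta=4000,\qquad \Lambda=512h,\qquad q=\Lambda^{1002},\qquad N=q^{2001},\qquad \ell=\log N .$$

Let $r$ be the largest even integer with $r\ell\le k$, and put

$$\theta=\frac{20000}{r},\qquad J=\left\lfloor\frac{r\log q}{16\cdot10^6}\right\rfloor,\qquad m=200J .$$

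We have $\ell=O(\log S)$. For small enough $\delta$ and large $k$, the number $r$ therefore exceeds any given constant. In particular $\theta\le1/2$ and $r\ell\ge k/2$. We may also assume $\delta k\le J\le m\le k$ and $h\ge\max(rS,6000S)$.

### 4.1 Token Systems

For every sufficiently large even $r$, there is a simple $\Delta$-regular graph $H$ on $r$ vertices with second eigenvalue at most $2\sqrt{\Delta-1}+1<\Delta/10$ (Friedman 2008). In such a graph, at least $0.9\,\Delta|A|(1-|A|/r)$ edges leave each vertex set $A$ (Alon and Milman 1985). Hence $H$ is connected and has two further properties.

- **(H1)** If $|A|\le0.9r$, then at least $0.09\,\Delta|A|$ edges leave $A$.
- **(H2)** If $0<|A|\le r/10$, then some vertex of $A$ has fewer than $\Delta/3$ neighbors in $A$.

**Definition 4 (Token system).** A *token system* has $N$ tokens at each vertex of $H$. A token $t$ carries a symbol $\sigma(t,e)\in\{1,\dots,q\}$ for each edge $e$ at its vertex. We say that $t$ *uses the port* $(e,\sigma(t,e))$.

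- Tokens at adjacent vertices *fit* if they have the same symbol on the connecting edge.
- A token is *regular* if it differs from every other token at its vertex on at least $\Delta/3$ edges.
- A *codeword* is a set of regular tokens, one per vertex, that fit along all edges.
- The system is *sparse* if every set $Y$ of at most $\Lambda$ tokens uses at least $0.499\,\Delta|Y|$ ports.

The codewords form a nonlinear Tanner code. A codeword uses exactly $\Delta/2$ ports per token. Sparsity says that no small set of tokens shares ports much more efficiently.

Let $D_1,\dots,D_m$ be independent random sets, each containing every token independently with probability $\theta$. A codeword *survives* if it is disjoint from all of them.

**Lemma 3.** *There is a sparse token system in which, with probability at least $1/2$, more than $400h$ codewords survive.*

We fix such a system from now on.

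### 4.2 Propagation

Our consistency test is singleton arc consistency (Debruyne and Bessière 1997), run for a fixed number of rounds.

**Definition 5 (Passing).** Let $Y$ be a set of regular tokens, and let $a\in Y$ be a token at vertex $\rho$. Start with the list $Z_\rho=\{a\}$. For $v\ne\rho$, let $Z_v$ contain the tokens of $Y$ at $v$. A *step* $(v,w)$, for adjacent $v$ and $w$, removes from $Z_v$ all tokens that fit no token of $Z_w$. A *sweep* performs all $\Delta r$ steps in a fixed order. The token $a$ *passes in* $Y$ if it is still in $Z_\rho$ after $3r$ sweeps.

Every token of a codeword contained in $Y$ passes. Conversely, the test removes a constant fraction of any small set, apart from the tokens that codewords protect.

**Lemma 4.** *Let $Y$ be a set of at most $\Lambda$ regular tokens. At most $0.99|Y|$ tokens pass in $Y$ without lying in a codeword contained in $Y$.*

The same analysis shows that a small number of codewords cannot overlap much.

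**Lemma 5.**

*(a) If $Kr\le\Lambda$, then any $K$ distinct codewords together contain at least $0.8Kr$ tokens.*

*(b) If $|X|\le100h$, then at most $4|X|/r$ codewords have at least $r/2$ tokens in $X$.*

### 4.3 Random Deletions

By Lemma 5, a procedure that has examined half of a codeword has little choice about the other half. That half is likely to contain a deleted token.

**Lemma 6 (Probing).** *Let $D$ contain each token independently with probability $\theta$. Suppose a deterministic procedure adaptively tests a set $Q$ of at most $h$ tokens for membership in $D$. With probability at least $1-e^{-3h/r}$, at most $h/(1000r)$ codewords are disjoint from $D$ and have at least $r/2$ tokens in $Q$.*

### 4.4 The Filter Network

The network has *entry gates* $\mathit{in}_{i,v}$ for $1\le i\le m+1$ and all vertices $v$. Their values are the tokens at $v$. For each $v$, a chain of gates concatenates $\ell$ guessed bits into the number of a token, and ends in $\mathit{in}_{1,v}$. The remaining $k-r\ell$ guess nodes are unused. The output gates are the $\mathit{in}_{m+1,v}$.

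Phase $i$, for $1\le i\le m$, begins with a *filter gate* for each vertex $v$. It reads $\mathit{in}_{i,v}$. It is the identity on regular tokens outside $D_i$, and is undefined otherwise.

The phase then has one *test* for each vertex $\rho$. The test keeps a current gate for every vertex $v$. Its values are pairs $(a,t)$, where the *label* $a$ is a token at $\rho$ and $t$ is a token at $v$.

1. For $v\ne\rho$, the first gate of $v$ reads the filter gates of $\rho$ and $v$, and pairs their values. The first gate of $\rho$ reads the filter gate of $\rho$, and maps $a$ to $(a,a)$.
2. Each step $(v,w)$ of the $3r$ sweeps adds a new current gate for $v$. It reads the current gates of $v$ and $w$. It maps $(a,t)$ and $(a',t')$ to $(a,t)$ if $a=a'$ and $t$ fits $t'$. Otherwise it is undefined.
3. The gate $\mathit{in}_{i+1,\rho}$ reads the last gate of $\rho$. It maps $(a,a)$ to $a$, and is undefined on other pairs.

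The network has $O(k+mr^3)=O(k^4)$ nodes, each with at most $N^2$ values. Every surviving codeword gives an accepted guess, and its tokens reappear at the output gates.

For a segment, let $X_i$ be the set of tokens whose items at the gates $\mathit{in}_{i,v}$ it sees.

**Lemma 7 (Contraction).** *Fix a deterministic algorithm with $S$ bits and at most $2^k$ calls. With probability at least $0.98$ over $D_1,\dots,D_m$ and the keys, the following holds for all $i\le m$ and all segments of the run on the unmarked sources:*

$$|X_i|\le h\quad\Longrightarrow\quad |X_{i+1}|\le0.99\,|X_i|+h/500 .$$

Thus 200 phases reduce $h$ tokens to at most $h/2$. The resulting lower bound on the calls needed to see more than $h$ tokens doubles every 200 phases. Theorem 1 follows from this and Lemma 2.

## 5 Large Memory and Model Streaming

### 5.1 Almost Linear Memory

The constant $c$ in Theorem 1 is large. A simpler network gives a superpolynomial bound even when the memory is close to the size of the grounding.

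The *tree network* is a complete binary tree of height $d$ whose nodes have $N=2^\ell$ values. Each leaf obtains its value by concatenating $\ell$ guessed bits of its own. Each inner gate $g$ has a function $\pi_g$ on the values. It maps $(z,z')$ to $z$ if $z'=\pi_g(z)$, and is undefined otherwise. The root is the output gate. We consider the sealed sources for all choices of the $\pi_g$.

**Theorem 2.** *Let $d\ge1$, $\ell\ge2$, $N=2^\ell$ and $k=2^d\ell$. The program of the tree network has the following properties.*

*(a) Its relevant grounding has $\Theta(2^dN)$ rules, is computable in time polynomial in this number, and is solved by unit propagation.*

*(b) It has a rooted evaluation graph with $2^{d+1}$ units, each with at most two immediate predecessors and at most $N$ output interpretations. Model streaming uses $O(k^2)$ bits.*

*(c) For $k\le S\le N/1500$, every randomized algorithm with $S$ bits that decides consistency makes more than $NS\,\lfloor N/(1500S)\rfloor^d$ calls.*

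**Corollary 1.** *For every fixed $\varepsilon\in(0,1)$ there are strongly safe programs and classes of sources, with relevant groundings of arbitrarily large size $W$, for which the following hold. Grounding and solving take time $W^{O(1)}$. Model streaming uses at most $W^\varepsilon$ bits. Every randomized algorithm with $W^{1-\varepsilon}$ bits needs $W^{\Omega(\varepsilon^2\log W)}$ calls to decide consistency.*

### 5.2 Ordering the Units

In Theorem 1 the grounding is small, but there are exponentially many output interpretations. If these are few as well, and the graph is rooted with bounded branching, then streaming has only quasi-polynomial cost. The next result holds for arbitrary units.

**Theorem 3.** *Consider a rooted evaluation graph with $n$ units. Suppose that each unit has at most $b\ge1$ immediate predecessors and at most $M\ge1$ output interpretations. From the graph alone, one can compute in polynomial time an order in which model streaming makes at most*

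$$2n\,M^{1+(b-1)\log n}$$

*unit evaluations.*

The order always enters the predecessor with the most unprocessed units first, much as in the register allocation of Sethi and Ullman (1970).

For $b=2$, the exponent is $1+\log n$. In Theorem 2 we have $n=2^{d+1}$ and $M=N$, and a unit evaluation takes $O(k)$ calls. For fixed $d$ and growing $M$, every algorithm with $M^{o(1)}$ bits needs $M^{\log n-o(1)}$ calls. Other values of $n$ are covered by adding empty units above the root. The exponent in Theorem 3 is thus optimal up to an additive constant, among all algorithms with so little memory.

## 6 Related Work and Discussion

### 6.1 Related Work

**Grounding and decomposition.** Lazy grounding was developed by Dal Palù et al. (2009), among others. Weinzierl (2017) combined it with conflict-driven learning, and Eiter et al. (2017) extended it to external sources. Redl (2017) passes learned constraints between evaluation units. Semmelrock and Friedrich (2026) compare current tools on a large configuration problem. Theorem 1 limits what such techniques can guarantee for black-box sources, whichever heuristics are used. For database queries, Deeds et al. (2025) give a range of time–space upper bounds and note the lack of lower bounds. Their relations are stored explicitly, so our results do not apply to their setting.

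**Pebbling.** Paul and Tarjan (1978) proved exponential tradeoffs in the pebble game. Random keys transfer pebbling bounds to general algorithms (Dwork et al. 2005; Dziembowski et al. 2011), and Lemma 1 uses this idea. If a pebbling instance is written as a program, however, its answer set is as large as its grounding. Proofs of space (Dziembowski et al. 2015; Ren and Devadas 2016) achieve short verification by hash trees. There the verifier's possible queries, over all candidate proofs, are exponentially many, so the direct encoding has no small grounding. We know of no earlier exponential tradeoff in which both the candidates and the grounding are small.

**Reachability and resolution.** Cutting a computation into segments and taking a union bound over memory states is the method of Borodin and Cook (1982). Edmonds et al. (1999) apply it at many scales. They show that probabilistic node-named jumping automata with space $n^{1-\varepsilon}$ need time $n^{\Omega(\log n)}$ for directed reachability on $n$ vertices. This is the closest earlier result. It cannot be made exponential, since jumping automata can carry out Savitch's algorithm (Cook and Rackoff 1980). Theorem 2 is of the same kind, for unrestricted algorithms, and its nested matching conditions resemble those of Abusalah et al. (2017). Beame et al. (2016) use a recursion over segments to obtain superpolynomial tradeoffs for resolution. Yu and Blanchard (2026) prove exponential memory–query tradeoffs for convex feasibility with a separation oracle.

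**Codes.** Token systems are codes in the style of Tanner (1981) and Sipser and Spielman (1996), and our distance argument is the usual one for expander codes. Lemma 5 is a list-recovery statement. Recovering codewords by following forced choices along the edges of an expander is an idea of Guruswami and Indyk (2004); see also Hemenway and Wootters (2018). Here the lists are much larger than the graph, and the test must consist of small binary tables. Sparsity and the labeled tests provide this.

### 6.2 Scope of the Results

The bounds count source calls, and rely on invented constants that are hard to guess. They say nothing about programs without external atoms. They are worst-case bounds for constructed sources, and the constants in Theorem 1 are far from practical values.

On the other hand, the programs use very little of HEX. They have no disjunction, no predicate inputs and no recursion through sources. The hardness is therefore unrelated to nonmonotonic external atoms and to minimality checking.

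## 7 Conclusion

For programs with black-box sources and value invention, the grounding bottleneck cannot in general be removed at polynomial cost. A program may be solved by its grounder and by propagation alone, and still require exponential search from every evaluator whose memory is polynomially smaller than the grounding. This holds even if the memory can store many complete model candidates.

### 7.1 Outlook

Our exponential bound holds for memory $W^{\gamma}$ with a small constant $\gamma>0$. For memory $W^{1-\varepsilon}$ we have proved only a quasi-polynomial bound, and it is open whether an exponential one holds there. It would also be useful to characterize the evaluation graphs on which a small cache guarantees polynomially many calls whenever the grounding is polynomial.

## Appendix A Proofs

### A.1 Source Networks

**Proof of Proposition 1.** (a) An answer set chooses a guess by (1), and the guess determines all other atoms. In the unmarked case $\mathit{ok}$ is not derived, so there is no answer set. In the marked case, let $w$ be the guess returned by the marking source. Then (4) forces $\mathit{found}(w)$, and (5) forces the guess $w$. This guess is accepted and produces the marked item, so it satisfies all constraints.

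(b) Process the gates in topological order. Call each source on all combinations of names derived for its inputs, of which there are at most $\nu^2$. Then instantiate (3)–(5).

In the unmarked case no ground rule has head $\mathit{ok}$, and propagation gives a conflict. In the marked case the only such rule is $\mathit{ok}\leftarrow\mathit{found}(w)$. Propagation makes $\mathit{found}(w)$ true, fixes the guess by (5) and (1), and then fixes all other atoms in topological order.

(c) Streaming stores one name of $O(k+\log n\nu)$ bits per node. It makes $O(n)$ calls per guess. ∎

**Proof of Lemma 1.** Let $T\le2^k$ be the number of calls. Fix any configuration, and run the algorithm from it to the end. An argument $\langle g,z,\kappa'\rangle$ is a *trial* if the name of $(g,z)$ has not yet occurred in this computation. The trial *succeeds* if $\kappa'=\kappa(g,z)$. Inherited items correspond to successful trials.

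Reveal the outcome of each trial, and each key that a call returns. This information determines the computation. Conditioned on it, the key of an item whose name has not occurred is uniform among the strings not yet tried for it.

There are at most $2T$ trials, so each succeeds with conditional probability at most $1/(2^{k+8}-2T)$. The probability of at least $s$ successes is at most

$$\left(\frac{2T}{2^{k+8}-2T}\right)^s\le127^{-s}.$$

Use $s=1$ for the initial configuration. Use $s=S$ for each of the at most $T2^S\le4^S$ configurations. The total failure probability is at most $1/127+(4/127)^S<0.01$. Every segment is an initial part of the computation from some configuration, and the lemma follows. ∎

**Proof of Lemma 2.** Suppose that such a randomized algorithm exists. Draw $\varphi$, the keys and its deterministic algorithm independently. Let $E$ be the event in (i). On $E$, choose a reachable output item uniformly at random and mark it. Compare the runs on the marked and the unmarked sources.

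For each fixed pair of sources, both verdicts are correct with probability at least $1/3$. Hence, with probability at least $1/6$, the event $E$ holds and the verdicts differ.

On the other hand, the runs coincide unless the unmarked run sees the marked item. Given $\varphi$, that item is independent of the unmarked run. By (ii), the probability that $E$ holds and the runs differ is at most $0.05+0.01<1/6$. This is a contradiction. ∎

### A.2 Token Systems

**Proof of Lemma 3.** Choose all symbols independently and uniformly. Terms $o(1)$ refer to $k\to\infty$. Recall that $r\le S$ and $q\ge S^{2004}$.

*Sparsity.* Fix $y\le\Lambda$ tokens and reveal their $\Delta y$ symbols one at a time. Each repeats an earlier port with conditional probability at most $\Lambda/q$. A violation of sparsity needs more than $2004y$ repetitions. Since $\Lambda^{2004}=q^2$, a violation has probability at most

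$$\sum_{y\ge1}\Big(rN\,2^\Delta(\Lambda/q)^{2004}\Big)^y=\sum_{y\ge1}\big(r2^\Delta/q\big)^y=o(1).$$

*Many fitting choices.* Since $\theta\le1/2$ and $\theta m\le\frac14\log q$, a token avoids all $D_i$ with probability

$$p=(1-\theta)^m\ge4^{-\theta m}\ge q^{-1/2}.$$

Let $\xi$ count the choices of one token per vertex that fit along all edges and avoid all $D_i$. Regularity is not yet required. We have

$$\mu=\mathbb E\,\xi=(pN)^rq^{-\Delta r/2}=(pq)^r\ge q^{r/2}.$$

At most $N^{2r-|A|}$ ordered pairs of choices agree exactly on a vertex set $A$. Both members of such a pair are counted with probability $p^{2r-|A|}q^{-\Delta r+e(A)}$, where $e(A)\le\Delta|A|/2$ is the number of edges inside $A$. Therefore

$$\frac{\mathbb E\,\xi^2}{\mu^2}\le\sum_A(pq)^{-|A|}\le(1+q^{-1/2})^r=1+o(1).$$

By Chebyshev's inequality, $\xi\ge\mu/2$ with probability $1-o(1)$.

*Regularity.* Condition on the symbols of one choice and on the $D_i$. One of its tokens is irregular only if another token at the same vertex agrees with it on at least 2667 edges. This has probability at most $N2^\Delta q^{-2667}=2^\Delta q^{-666}$.

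The expected number of counted choices with an irregular token is thus at most $\mu r2^\Delta q^{-666}$. By Markov's inequality, this number is below $\mu/4$ with probability $1-o(1)$.

So with probability $1-o(1)$ the system is sparse and at least $\mu/4>400h$ codewords survive. Averaging over the symbols gives the lemma. ∎

Lemmas 4 and 5 rest on the following auxiliary statement. Let $Y$ be a set of at most $\Lambda$ regular tokens. A port is *simple* if exactly two tokens of $Y$ use it, one at each end of its edge. These two tokens are then *linked*. A *component* is a connected component of $Y$ under links. It is *small* if it has at most one token per vertex and at most $0.9r$ tokens. A token is *unsupported* if, at some neighboring vertex, it fits no token of $Y$.

**Lemma 8.** *Let $u$ be the number of unsupported tokens in $Y$.*

*(a) The small components together contain at most $45u+0.07|Y|$ tokens.*

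*(b) If $a$ passes in $Y$, then its component has at most one token per vertex. If that component is not small, then $a$ lies in a codeword contained in $Y$.*

*Proof.* (a) There are $\Delta|Y|$ uses of ports. Let $I_1$ count the uses of ports that are used at only one end, $I_2$ the uses of simple ports, and $I_3$ the rest. Then $I_1\le\Delta u$, and each port counted in $I_3$ has at least three uses. By sparsity,

$$0.499\,\Delta|Y|\le I_1+\frac{I_2}2+\frac{I_3}3=\frac{\Delta|Y|}2+\frac{I_1}2-\frac{I_3}6 .$$

Hence $I_1+I_3\le\Delta(4u+0.006|Y|)$.

Let $C$ be a small component. By (H1), at least $0.09\,\Delta|C|$ edges leave its vertex set. On each of them, a token of $C$ uses a port that is not simple. Different components account for different uses. Their total size is thus at most $(4u+0.006|Y|)/0.09\le45u+0.07|Y|$.

(b) Let $Z_v^j$ be the list at $v$ after $j$ sweeps. The lists decrease, and

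$$\text{each token of }Z_v^{j+1}\text{ fits some token of }Z_w^j,\text{ for every neighbor }w\text{ of }v. \tag{6}$$

Since $a$ passes and $H$ has diameter less than $r$, all lists $Z_v^{2r}$ are nonempty.

Suppose that a token $t$ at $v$ is joined to $a$ by at most $j$ links. Then $Z_v^j\subseteq\{t\}$. This follows from (6) by induction, because a simple port has just one token at each end.

Let $C$ be the component of $a$, and assume that it has two tokens at one vertex. The ball of radius $r$ around $a$ either equals $C$ or has more than $r$ tokens. In both cases it has two tokens at some vertex $v$. Then $Z_v^r$ is empty, a contradiction.

Now let $|C|>0.9r$, and put $B_j=\{v:|Z_v^j|\ge2\}$. Then $|B_r|<r/10$. Two regular tokens at one vertex differ on at least $\Delta/3$ edges. By (6), every vertex of $B_{j+1}$ thus has at least $\Delta/3$ neighbors in $B_j$. By (H2), for $j\ge r$ the sets $B_j$ decrease strictly until they are empty.

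So $B_{2r-1}$ is empty, and all lists $Z_v^{2r-1}=Z_v^{2r}$ are singletons. By (6), their tokens form a codeword, and it contains $a$. ∎

**Proof of Lemma 4.** Unsupported tokens do not pass. This proves the claim if $u\ge0.01|Y|$. Otherwise, by Lemma 8, the tokens in question lie in small components, and there are at most $0.52|Y|$ of them. ∎

**Proof of Lemma 5.** Let two distinct codewords differ on the vertex set $A$. By regularity, each vertex of $A$ has at least $\Delta/3$ neighbors in $A$. Hence $|A|>r/10$ by (H2).

(a) We use induction on $K$, the case $K=0$ being trivial. Let $Y$ be the union of the $K\ge1$ codewords. It has no unsupported tokens, and all its tokens pass. By Lemma 8, the small components contain at most $0.07|Y|$ tokens. Every other component has more than $0.9r$ tokens; call it *large*.

A codeword in $Y$ that contains a token also contains every token linked to it. It is therefore a union of components. By the distance bound above, a large component lies in at most one codeword. So at least one, and at most $|Y|/(0.9r)$, of the $K$ codewords contain a large component.

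The other $K'<K$ codewords lie in the union of the small components. By induction, $0.8K'r\le0.07|Y|$. Altogether,

$$0.8Kr\le(8/9+0.07)\,|Y|\le|Y| .$$

(b) Otherwise, take $K=\lfloor4|X|/r\rfloor+1$ such codewords. Then $Kr\le400h+r\le\Lambda$. By (a), $0.8Kr\le|X|+Kr/2$. This gives $Kr\le10|X|/3$, contradicting $Kr>4|X|$. ∎

**Proof of Lemma 6.** We may assume that no token is tested twice. A codeword is *activated* by the test that raises its number of tested tokens to $r/2$. By Lemma 5(b), at most $4h/r$ codewords are activated. Number them in order of activation, breaking ties by a fixed order.

Let $K=\lfloor h/(1000r)\rfloor+1$, so that $Kr\le\Lambda$. Fix a set $I$ of $K$ numbers between $1$ and $4h/r$. After the procedure stops, also test the remaining tokens of the activated codewords with numbers in $I$, without activating further codewords.

Call a test *critical* if its token belongs to a previously activated codeword with number in $I$. Whether a test is critical is known before its outcome.

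Suppose that all $K$ codewords with numbers in $I$ exist and are disjoint from $D$. By Lemma 5(a), they contain at least $0.8Kr$ tokens. At most $Kr/2$ of these are among the first $r/2$ tested tokens of one of these codewords. The tests of all others are critical. So there are at least $0.3Kr$ critical tests, and none finds a token of $D$. This has probability at most

$$(1-\theta)^{0.3Kr}\le e^{-6000K}\le e^{-6h/r}.$$

There are at most $2^{4h/r}\le e^{3h/r}$ sets $I$. A union bound completes the proof. ∎

### A.3 The Exponential Tradeoff

**Proof of Lemma 7.** A call *probes* a token in phase $i$ if it passes the name of that token at $\mathit{in}_{i,v}$ to the corresponding filter source.

Fix $i$, the keys, all $D_j$ with $j\ne i$, and a configuration. Run the algorithm from this configuration until it ends or is about to probe an $(h+1)$st distinct token in phase $i$. This computation depends on $D_i$ only through the probed tokens, so Lemma 6 applies to it.

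A union bound over phases and configurations gives failure probability at most

$$m\,4^Se^{-3h/r}\le S\,4^Se^{-3S}<0.01 .$$

So with probability at least $0.98$, the conclusion of Lemma 6 holds for all these computations, and the conclusion of Lemma 1 holds as well. Assume this, and consider a segment with $|X_i|\le h$.

Let $Q\subseteq X_i$ be the set of tokens that it probes in phase $i$. Let $Y$ be the set of tokens that it sees at the filter gates of phase $i$, and $F$ the set of those it inherits there. Then $Y\subseteq Q\cup F$ and $|F|<S$. In particular, $|Y|\le|X_i|+S\le\Lambda$.

The whole run inherits nothing, so every name in it has been returned by some call. Hence the tokens of $Y$ are regular and lie outside $D_i$.

*Codewords in $Y$.* Each codeword contained in $Y$ has at least $r/2$ tokens in $Q$, or at least $r/2$ tokens in $F$. The segment is an initial part of one of the computations above, so there are at most $h/(1000r)$ codewords of the first kind. By Lemma 5(b), there are at most $4S/r$ of the second kind. Together they contain at most $h/1000+4S$ tokens.

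*Tokens in $X_{i+1}$.* Call a token $a$ at $\rho$ *exceptional* if the segment inherits $(\mathit{in}_{i+1,\rho},a)$, or an item with label $a$ in the test for $\rho$ in phase $i$. Fewer than $S$ tokens are exceptional.

Let $a\in X_{i+1}$ be a token at $\rho$ that is not exceptional. Each of the items just mentioned, if the segment sees it, is returned by a call of the segment. The segment then also sees the arguments of that call.

Following the gates of $\rho$ backwards shows that $a\in Y$. Now compare the test with the propagation for $a$ in $Y$. We claim that if $(a,t)$ is seen at a gate of $v$, then $t\in Z_v$ at the corresponding stage.

For the first gates, this holds by the definition of $Y$. For the gate of a step $(v,w)$, the call that returns $(a,t)$ has arguments $(a,t)$ and $(a,t')$, where $t$ fits $t'$. By induction, $t\in Z_v$ and $t'\in Z_w$ before the step. So the step keeps $t$, which proves the claim.

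The pair $(a,a)$ is seen at the last gate of $\rho$. Hence $a$ passes in $Y$.

By Lemma 4 and $6S\le h/1000$, we obtain

$$|X_{i+1}|\le S+0.99\,(|X_i|+S)+\frac h{1000}+4S\le0.99\,|X_i|+\frac h{500}. \qquad ∎$$

**Proof of Theorem 1.** Take the program of the filter network, with the sealed sources for all choices of $D_1,\dots,D_m$. It has $n=O(k^4)$ nodes and $\nu=N^2=S^{O(1)}$, and $\log\nu=O(k)$. So (a) and (b) follow from Proposition 1. For (c), we verify the assumptions of Lemma 2 with $T=2^J$. Note that $2^{\delta k}\le T\le2^k$.

By Lemma 3, with probability at least $1/2$ more than $400h$ codewords survive. By Lemma 5(b), they then contain more than $100h$ tokens. Each of these tokens gives a reachable output item. This proves (i).

For (ii), fix a deterministic algorithm and assume the conclusion of Lemma 7. If a segment has $|X_i|\le h$, then it also has $|X_{i+1}|\le h$. For $i+200\le m+1$, iteration gives

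$$|X_{i+200}|\le0.99^{200}h+h/5\le h/2. \tag{7}$$

We claim that, for $0\le j\le J$, every segment of at most $2^j$ calls has $|X_{200j+1}|\le h$. For $j=0$, a single call sees at most three items. For the induction step, split a segment of at most $2^{j+1}$ calls into two segments of at most $2^j$ calls. By the induction hypothesis and (7), each of them has $|X_{200(j+1)+1}|\le h/2$. The set for the whole segment is the union of these two sets, so the claim follows.

For $j=J$, the claim says that the entire run sees at most $h$ output items. This proves (ii), and Lemma 2 gives (c). ∎

### A.4 Large Memory and Model Streaming

**Proof of Theorem 2.** Disjoint subtrees use disjoint guess nodes. By induction on the height, each value of a tree node arises from exactly one assignment to the guess nodes below it. In particular, all $N$ output items are reachable.

(a) Each leaf chain and each inner gate contributes $\Theta(N)$ ground rules. Rules (1), (4) and (5) contribute $O(k)$. The remaining claims follow from Proposition 1.

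(b) Use one unit for each leaf, containing its guess nodes and its chain. Use one unit for each inner gate, and one for (4) and (5). The only immediate predecessor of the last unit is the unit of the root. By the first paragraph and the constraints (3), every cone has at most $N$ selections. The network has $O(k)$ nodes, so streaming uses $O(k^2)$ bits.

(c) Choose all values $\pi_g(z)$ independently and uniformly. Put $R=\lfloor N/(1500S)\rfloor$ and $T=NSR^d$. Then $T\le N^{d+1}\le2^k$. Fix a deterministic algorithm with $S$ bits and $T$ calls.

A *comparison* at level $i$ is a triple $(g,z,z')$, where $g$ has height $i$ and its source is called on the names of $z$ and $z'$. Its *row* is $(g,z)$. It *succeeds* if $z'=\pi_g(z)$. We count only distinct comparisons.

Fix $i$, the keys, the functions at other levels, and a configuration. Run the algorithm from there for as long as it makes at most $NS$ comparisons at level $i$. Call a comparison *early* if fewer than $N/2$ comparisons of its row precede it. An early comparison succeeds with conditional probability at most $2/N$. So at least $12S$ early comparisons succeed with probability at most

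$$\binom{NS}{12S}\Big(\frac2N\Big)^{12S}\le\Big(\frac e6\Big)^{12S}\le2^{-12S}.$$

At most $2S$ rows contain a comparison that is not early, and each row has at most one success.

Take a union bound over the $d\le S$ levels and the at most $4^S$ configurations, and apply Lemma 1. With probability at least $0.98$, every segment with at most $NS$ comparisons at level $i$ sees at most $12S+2S+S=15S$ items at that level. It then makes at most $225S^2$ comparisons at level $i+1$. Hence $R$ consecutive such segments make at most $NS$ comparisons at level $i+1$.

By induction on $i$, every segment of at most $NSR^{i-1}$ calls makes at most $NS$ comparisons at level $i$. The whole run consists of $R$ such segments for $i=d$. It therefore sees at most $15SR\le N/100$ output items. Lemma 2 with $h=N/100$ gives (c). ∎

**Proof of Corollary 1.** Apply Theorem 2 with large $\ell$, $d=\lfloor\varepsilon\ell/4\rfloor$ and $S=\lceil N^{1-\varepsilon/2}\rceil$. Then $N\le W=O(N^{1+\varepsilon/4})$, so $S\ge W^{1-\varepsilon}$. Also $k\le S\le N/1500$. Streaming uses $O(k^2)=O(N^{\varepsilon/2}\ell^2)$ bits, which is at most $W^\varepsilon$. The lower bound is at least $(N^{\varepsilon/3})^d=W^{\Omega(\varepsilon^2\log W)}$. ∎

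**Proof of Theorem 3.** Define a procedure Visit$(u)$ as follows. While $u$ has an unlisted immediate predecessor, visit one whose cone contains the most unlisted units. Then list $u$.

Start at the root. The listed set is always closed under predecessors, and in the end it contains every unit. The procedure takes polynomial time.

The *weight* of a visit is the number of units it lists. This is the number of unlisted units in its cone when it starts. Suppose that Visit$(u)$ first visits $u_1$ and later visits $u_2$. These two visits list disjoint sets, and by the choice of $u_1$ the second set is no larger than the first. So the visit to $u_2$ has at most half the weight of the visit to $u$. Hence the recursion stack always holds at most $\log n$ visits that have an earlier sibling.

Consider the moment when a unit $u$ is listed. The listed set is the union of the cone of $u$ and the cones of the earlier siblings of the visits on the stack. These are at most $1+(b-1)\log n$ cones. A selection on the listed set is determined by its restrictions to them.

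Let $s_j$ be the number of selections on the first $j$ units. We have shown that $s_j\le M^{1+(b-1)\log n}$, and $s_0=1$. At the $j$th unit, backtracking makes $s_j$ requests that return an output and $s_{j-1}$ requests that find no further output. Summing over $j$ gives the bound. ∎
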